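# Denoising noise brings back a critical slowing down in two-layer linear diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can help to sample critical systems only if their training escapes the slowing down that they are meant to cure. For the Gaussian limit of the $O(n)$ model, a two-layer linear score network was recently shown to train in a time logarithmic in the system size $L$. That analysis uses the exact gradient. In practice, the gradient is estimated by adding fresh noise to $M$ configurations at each step. Here we determine the training time in this second setting, for real Fourier weights, plain gradient descent, a fixed noising time, and $M$ at most polylogarithmic in $L$. From a small initialization, a constant learning rate has a sharp threshold of order $\sqrt M/L$. Above it the weights blow up. Just below it the score is learned in order $(L/\sqrt M)\log L$ steps, so the dynamical exponent is 1. A sum rule shows that this exponent cannot be lowered by any warm-up and decay that at most halves the rate at each step, nor by any schedule whose decreases are slow. If every Fourier mode must be learned to a fixed relative accuracy, a stable constant rate needs at least of order $(L^2/M)\log L$ steps. Finally, pairing each noise sample with its negative restores the logarithmic training time, with $M$ of order $\log L$.

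## I. Introduction

Near a continuous phase transition, local sampling schemes need a time $L^z$ to decorrelate a system of linear size $L$ [1]. Generative models, and diffusion models in particular [2], offer a way around this critical slowing down, because they produce whole configurations at once. The difficulty may, however, simply move from sampling to training.

Del Bono, Biroli, Charbonneau and Gabrié [3] made this concern quantitative for the $O(n)$ model in its Gaussian limit. They found that gradient descent on a one-layer linear score network takes of order $L^2$ steps, as does Langevin dynamics. With two layers, whose dynamics is related to that of Ref. [4], it takes only of order $\log L$ steps. Related analyses of linear diffusion models appear in Refs. [5, 6].

The calculation of Ref. [3] follows the gradient of a loss that involves the exact score. What one minimizes in practice is the denoising loss [7], which has the same gradient only on average. The authors of Ref. [3] noticed a residual error of order $\sqrt{\eta/M}$ in their numerics, for learning rate $\eta$ and $M$ configurations. Because it does not depend on $L$, they considered it irrelevant to critical scaling. We ask whether this is so: *what is the dynamical exponent of the two-layer network when it is trained by denoising?*

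Two lines of work bear on this question. First, the variance of the denoising gradient is known to diverge at small noising times, and control variates and antithetic samples are used to reduce it [8–10]. Second, gradient noise acts multiplicatively on a two-layer network. It can make the zero-weight saddle attractive, as in noise-induced transitions [11]. Chen, Kunin, Yamamura and Ganguli [12] analyzed this *stochastic collapse* in a diffusion approximation. Ziyin, Li, Galanti and Ueda [13] used the Lyapunov exponent of the linearized dynamics to distinguish learning, collapse and instability. We borrow these single-mode ideas. The new feature here is that, at fixed noising time, the noise diverges with the *wavelength*. One learning rate must therefore serve all three regimes at once. To our knowledge, the resulting scaling of the training time has not been determined before.

We study plain gradient descent on real Fourier weights, at fixed noising time and with $M$ at most polylogarithmic in $L$. Let $\Sigma$ be the noise amplitude of the noisiest mode, which is of order $L/\sqrt M$ for the critical Gaussian model. Our findings are as follows.

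- From a small initialization, a constant rate has the sharp threshold $\eta\Sigma=x_c\approx1.556$. The best constant rate trains the network in order $\Sigma\log\Sigma$ steps, and the trained model generates the correct power spectrum.
- Modes with a long enough wavelength collapse to zero. Learning all modes to a fixed relative accuracy at a stable constant rate takes at least $\frac15\Sigma^2\log\Sigma$ steps.
- One might hope to collapse the noisy modes first and then raise the rate. A sum rule prevents this from lowering the exponent. The result covers all warm-up and decay schedules that at most halve the rate per step, and all schedules that decrease slowly.
- Antithetic noise restores the $\log L$ scaling from a small initialization, when $M$ is of order $\log L$.

The dynamics depends on the data only through their power spectrum. The results therefore also apply to non-Gaussian datasets that meet the spectral conditions of Sec. II C.

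Section II introduces the setting. Section III treats constant learning rates and generation, Sec. IV treats schedules and greater depth, and Sec. V treats antithetic noise. Section VI concludes. The longer proofs are in the appendices.

## II. Background

### A. Gaussian model and critical slowing down

Consider a real field on a periodic $d$-dimensional lattice of odd side $L$ and unit spacing. In the Gaussian limit of the $O(n)$ model, the Fourier component $\tilde\varphi(\vec k)$ has variance $1/(k^2+m_{\rm eff}^2)$. As in Ref. [3], we set $m_{\rm eff}=0$ and remove the zero mode. A *mode* is a pair $\{\vec k,-\vec k\}$. From here on, $n$ counts training steps.

The training set consists of $M$ fixed configurations. With the unitary Fourier transform, its power spectrum is

$$\hat P(\vec k)=\frac1M\sum_{i=1}^M|\tilde\varphi^{(i)}(\vec k)|^2 .$$

### B. Denoising score matching

Fix a noising time $t>0$, and let $\Delta=1-e^{-2t}$ and $B=2M$. For a given mode, collect the real and imaginary parts of the data, multiplied by $\sqrt2$, in a vector $\mathbf f\in\mathbb R^B$. Then $|\mathbf f|^2=B\hat P$. The noised data are $\mathbf f_t=e^{-t}\mathbf f+\sqrt\Delta\,\xi$, where $\xi$ is a standard Gaussian vector. It is independent across modes and is redrawn at each step.

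The score network multiplies each mode by $-S$, where $S=s_1s_2$ and the weights $s_1,s_2$ are real. Each step is a gradient step of rate $\eta$ on

$$\widehat{\mathcal L}=\frac1{2B}\left|S\,\mathbf f_t-\xi/\sqrt\Delta\right|^2. \tag{1}$$

Averaging over $\xi$ gives the dynamics of Ref. [3], whose target kernel is $\mathcal S=1/(\Delta+e^{-2t}\hat P)$. We use the rescaled variables

$$u=\Delta S,\qquad \rho=\frac\Delta2(s_1^2+s_2^2),\qquad \sigma^2=\frac{e^{-2t}\hat P}{B\Delta},\qquad u_*=\Delta\mathcal S=\frac1{1+B\sigma^2}. \tag{2}$$

Our large parameters are

$$\Sigma=\max_{\vec k}\sigma(\vec k),\qquad \ell=\log\Sigma .$$

### C. Assumptions and errors

We call a sequence of datasets with $\Sigma\to\infty$ *critical* if the following hold for some constant $A\ge2$.

- **(C1)** There are at most $\Sigma^A$ modes, $M\le\ell^A$, and some mode has $B\sigma^2\le A$.
- **(C2)** At most $\Sigma^{o(1)}$ modes have $\sigma>\Sigma/\ell^2$.
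- **(C3)** For fixed $\epsilon,h>0$, the number of modes with $\sigma\in[s,(1+h)s]$ tends to infinity, uniformly over $s\in[\Sigma^\epsilon,\Sigma^{1-\epsilon}]$.

Let $p_\pm=\Delta(s_1\pm s_2)^2/4$, so that $u=p_+-p_-$ and $\rho=p_++p_-$. We call the initialization *small* if every mode satisfies

$$\Sigma^{-A}\le p_+(0)\le\rho(0)\le\Sigma^{-2+o(1)} .$$

Appendix D shows that $M$ independent samples of the critical Gaussian model form a critical dataset with $\Sigma\asymp L/\sqrt M$, for $M$ at most polylogarithmic in $L$. It also shows that the initialization of Ref. [3], Gaussian weights of standard deviation $1/L$, is small. Both statements hold with probability tending to one.

The *absolute error* after $n$ steps is $\varepsilon_n=\max_{\vec k}|u-u_*|$. The *relative error* of a mode is $|u/u_*-1|$. Training *overflows* if some mode reaches $\rho\ge e^\Sigma$.

"With high probability" (w.h.p.) refers to the training noise as $\Sigma\to\infty$. Positive constants $c,C$ do not depend on $L$ or $M$. A prime denotes the value after one step, and $\hat x=\min(x,1)$.

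## III. Constant learning rate

### A. Computation of the noisy gradient

Let $Z=\xi\cdot\mathbf f/|\mathbf f|$ and $V=|\xi|^2/B$. (If $\mathbf f=0$, use any unit vector to define $Z$.) Then $Z$ is standard Gaussian, $V$ has mean 1 and variance $2/B$, and the two are uncorrelated. Differentiating Eq. (1) gives

$$s_1'=s_1+\eta Gs_2,\qquad s_2'=s_2+\eta Gs_1,\qquad p_\pm'=p_\pm(1\pm\eta G)^2, \tag{3}$$

where

$$G=\hat b-\hat c\,u,\qquad \hat b=\sigma Z+V,\qquad \hat c=B\sigma^2+2\sigma Z+V . \tag{4}$$

Equivalently,

$$G=1-\frac u{u_*}+(1-2u)\,\sigma Z+(1-u)(V-1). \tag{5}$$

These equations are exact for any dataset. The first two terms of Eq. (5) give the mean gradient. The term $\sigma Z$ is the accidental overlap between the data and the noise, and at criticality it grows as $1/k$.

Near zero weights, a strongly noisy mode is multiplied at each step by about $1\pm xZ$, where $x=\eta\sigma$. The corresponding Lyapunov exponent is

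$$\lambda(x)=\mathbb E\log|1+xZ| . \tag{6}$$

It behaves as $-x^2/2$ for small $x$ and as $\log x$ for large $x$. Jensen's inequality gives $\lambda(x)\le\log(1+x)$.

The Hilbert transform of the Gaussian density gives $x\lambda'(x)=F'(1/(\sqrt2\,x))$, where $F$ is Dawson's function. Since $F'(y)=1-2yF(y)$, every critical point of $F$ on $(0,\infty)$ is a strict maximum, so there is only one. Hence $\lambda$ first decreases and then increases. It has a single positive zero,

$$x_c=1.556\ldots$$

### B. Critical slowing down in training dynamics

**Theorem 1.** *Consider a critical dataset, a small initialization and a constant rate $\eta$. Fix $\delta>0$. The following hold w.h.p.*

*(a) If $\eta\Sigma\ge x_c+\delta$, training overflows within $\ell^2$ steps.*

*(b) If $\delta\le\eta\Sigma\le x_c-\delta$, all modes have $\rho\le3$ up to step $\ell^2/\eta$. Moreover, $\varepsilon_n\le\ell^{-2}$ for all $(A+2)\ell/\eta\le n\le\ell^2/\eta$.*

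*(c) If $\eta\Sigma\le2$, some mode with $u_*\ge1/(1+A)$ has $|u|<u_*/2$ for all $n\le\ell/(2\eta)$.*

The proof is in App. B. For the Gaussian model, the best constant rate thus gives

$$T\asymp\Sigma\log\Sigma\asymp\frac L{\sqrt M}\log L . \tag{7}$$

The dynamical exponent is $z=1$. Enlarging the dataset does not save work, since the number of noised configurations processed is $MT\asymp\sqrt M\,L\log L$.

The mechanism is the following. Two layers help because the curvature of the loss in a mode is proportional to $|u|/u_*$, which equals one at the target for every wavelength. A single batch, however, locates the minimum only to within about $1/(B\sigma)$, whereas the target is $u_*\simeq1/(B\sigma^2)$. At that resolution the curvature is of order $\sigma$, which forces $\eta\lesssim1/\Sigma$.

### C. Collapse of the long wavelengths

Below the threshold, the longest wavelengths are stable because they are switched off.

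**Theorem 2.** *Consider a critical dataset, a small initialization and a constant rate $\eta\le2/\Sigma$. Fix $\delta>0$, and take a mode with $\eta\sigma^2\ge2+\delta$ and $\eta\sigma\le x_c-\delta$. With probability at least $1-\Sigma^{-c}$, it satisfies $\rho\le1/(B\sigma)$ at all steps and $\rho\to0$. For each $n\ge\ell/(2\eta)$, the probability that $\rho(n)\ge u_*/2$ is at most $\Sigma^{-c}$.*

The proof is in App. B. The condition $\eta\sigma^2>2$ is the collapse criterion of Refs. [12, 13], here established for the full discrete dynamics.

Suppose that $\eta\le2/\Sigma$, and that at a prescribed step $n$ all modes have relative error at most $1/4$ with probability bounded away from zero. Theorem 1(c) forces $n>\ell/(2\eta)$. Theorem 2 then forces $\eta<5/(2\Sigma^2)$. To see this, apply it to the noisiest mode if $\eta\Sigma\le1$, and otherwise to a mode with $\sigma\asymp\Sigma^{3/4}$, which exists by (C3). Therefore

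$$n\ge\tfrac15\,\Sigma^2\log\Sigma . \tag{8}$$

Under this mode-by-mode criterion, the exponent is no better than that of a single layer.

The usual diffusion approximation, which none of our proofs uses, shows why the effect is easy to miss. For equal layers and $g=\eta\sigma^2<2$, it gives $u/u_*$ a stationary gamma law with mean $1-g/2$ and variance $g(1-g/2)$ (compare Ref. [12]). At small $k$, the mean kernel is then $\mathcal S-\eta/(4M\Delta)$ until it reaches zero, so the noise acts as a negative shift of the squared mass. The excess loss per mode is of order $\eta/(M\Delta)$ at most, whatever $L$. This agrees with the plateau reported in Ref. [3], which therefore gives no warning of the instability.

### D. Generation (denoising) error

Collapse does not spoil generation. Train independent networks at the times $t+j/\ell$, $0\le j\le2\ell^2$, all with the same rate. Define $\Sigma$ at the smallest time $t$. Extend the kernels to a piecewise constant function $S_\tau$, and integrate $-\partial_\tau\tilde\varphi=(1-S_\tau)\tilde\varphi$ from white noise at $\tau=t+2\ell$ down to $\tau=t$.

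**Corollary 3.** *Under the assumptions of Theorem 1(b), with every network initialized small and trained for $\lceil(A+2)\ell/\eta\rceil$ steps, w.h.p. the generated variance of every mode is $(1+O(1/\ell))(\Delta+e^{-2t}\hat P)$.*

*Proof.* The proof of Theorem 1(b) has failure probability at most $\Sigma^{-c}$, and it remains valid when the amplitudes $\sigma$ are decreased. Since $\sigma$ decreases with the noising time, all networks have absolute error at most $\ell^{-2}$ w.h.p.

The generated variance is $\exp[2\int(1-S_\tau)\,d\tau]$. With the exact kernel $\mathcal S_\tau$, it equals $\mathcal S_{t+2\ell}/\mathcal S_t=(1+O(1/\ell))/\mathcal S_t$. The training error changes the integral by at most $2/(\ell\Delta)$. Because $\mathcal S_\tau$ is monotone in $\tau$ and lies in $[0,1/\Delta]$, the time grid changes it by at most $1/(\ell\Delta)$. ∎

### E. Summary

With a constant rate, good samples take of order $\Sigma\log\Sigma$ steps. Relative accuracy in every mode takes at least of order $\Sigma^2\log\Sigma$ steps.

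The runs of Ref. [3] use $M=4096$, $\eta=0.025$ and $t\ge10^{-4}$. If their noise is redrawn at each epoch and their loss is normalized as in Eq. (1), then $\Sigma\approx0.124L$. Their largest system, $L=128$, has $\eta\Sigma\approx0.40$, consistent with the good samples they report. The asymptotic threshold is reached at $L\approx500$. We have not tested this estimate numerically.

## IV. Learning-rate schedules

Theorem 2 suggests a remedy. A mode with $\eta\sigma<x_c$ can be driven exponentially close to zero. One could therefore collapse the long wavelengths at a small rate, and then raise the rate for long enough to learn the short ones.

### A. A sum rule

By symmetry, $\lambda(x)=\frac12\mathbb E\log|1-x^2Z^2|$. For $0<z<2$ we have the classical integral $\int_0^\infty\log|1-y^2|\,y^{-1-z}dy=\frac\pi z\cot\frac{\pi z}2$, familiar from the theory of canonical products [14]. Hence

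$$\int_0^\infty\lambda(x)\,x^{-1-z}\,dx=\frac{\pi}{2z}\,\mathbb E|Z|^z\cot\frac{\pi z}2 . \tag{9}$$

To interpret this identity, consider a warm-up that spends a number of steps proportional to $\eta^{-z}$ in each octave of rates. Starting at $\eta\sim1/\Sigma$, it lasts about $\Sigma^z$ steps, and Eq. (9) gives the sign of the total exponent accumulated by a typical noisy mode. That sign is positive exactly when $z<1$. For a general schedule we average over modes instead, using the following bound.

**Lemma 4.** *For each $z\in(0,1)$ there is $\gamma\in(0,1/10)$ such that $\mu(x)=\lambda(x)-3\gamma\hat x$ satisfies*

$$\int_1^\infty\mu(ay)\,z\,y^{-1-z}\,dy\ge c\log(1+a)\qquad\text{for all }a>0 .$$

*Proof.* With $\lambda$ in place of $\mu$, the integral is $H(a)=za^z\int_a^\infty\lambda(x)x^{-1-z}dx$. It is positive, because Eq. (9) is positive and $\lambda$ changes sign only once. It is continuous, of order $a^z$ as $a\to0$, and asymptotic to $\log a$ as $a\to\infty$. Thus $H(a)\ge c\log(1+a^z)$. With $\hat x$ in place of $\mu$, the integral is at most $\min(1,a^z/(1-z))\le C\log(1+a^z)$. Take $\gamma$ small and use $\log(1+a^z)\ge z\log(1+a)$. ∎

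### B. General case

Call a deterministic schedule of positive rates $(\eta_n)_{n\ge0}$ *admissible* if $\eta_{n+1}\ge\eta_n/2$ for all $n$ and at least one of the following holds.

- **(i)** The schedule is first nondecreasing and then nonincreasing.
- **(ii)** $\eta_m\ge\eta_n/2$ whenever $n\le m\le n+\ell^2$.

Neither condition limits how fast the rate may rise. Condition (ii) allows any number of cycles and restarts.

**Theorem 5.** *Consider a critical dataset, an admissible schedule, and any initialization with $\rho(0)\ge\Sigma^{-A}$ in every mode. Fix $\delta,\tau_0>0$. If $\sum_{n<T}\eta_n\ge\tau_0$ for some $T\le\Sigma^{1-\delta}$, then w.h.p. training overflows by step $T+32\ell$.*

The proof is in App. C. It controls the nonlinear terms, which could otherwise damp the growth predicted by Eq. (9).

The hypothesis on $\sum\eta_n$ is necessary for learning from bounded weights. Take a mode with $B\sigma^2\le A$ and $\rho(0)\le A$. While $\rho\le2A$ and $\eta_n\le1$, Eq. (3) gives $\mathbb E(|u'-u|+|\rho'-\rho|)\le C\eta_n$. If $\sum_{n<T}\eta_n\to0$, Markov's inequality then shows that $u(T)-u(0)\to0$ in probability.

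### C. Beyond two layers

With $D\ge3$ equal layers and exact gradients, Ref. [3] obtains the exponent $2-4/D$, which is below 1 for $D=3$. This advantage does not survive the noise. The kernel is now $S=s^D$, and the update is $s'=s+\eta s^{D-1}G$.

**Proposition 6.** *Consider a critical dataset, a fixed $D\ge3$, a constant rate, and a common initial weight $s_0\in[\Sigma^{-A},1]$. Let $\tilde\eta=\eta s_0^{D-2}$. If $\tilde\eta\Sigma\to\infty$, then w.h.p. some weight exceeds $e^\Sigma$ in absolute value within $O(\ell)$ steps. If $\tilde\eta\Sigma=O(1)$, a mode with $B\sigma^2\le A$ has $s/s_0\to1$ in probability during the first $o(\Sigma)$ steps.*

*Proof.* For the noisiest mode, let $x=\eta|s|^{D-2}\Sigma$ and $Y=G/\Sigma$. Then $x'=x\,|1\pm xY|^{D-2}$. By Eqs. (A1) and (A2), $|Y|\ge x^{-1/2}$ with probability at least $1-Cx^{-1/4}$. For large $x$ this gives $x'\ge x^{5/4}$. Along this growth the failure probabilities sum to $o(1)$, which proves the first claim. For the second, $\mathbb E|s'-s|\le C\tilde\eta s_0$ while $|s|\le2s_0$, and Markov's inequality applies. ∎

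### D. Summary

For two layers and a small initialization, the best dynamical exponent over admissible schedules is exactly 1 on the Gaussian model. Theorem 1(b) attains it, and Theorem 5 excludes anything smaller.

## V. Antithetic implementation of the gradient

The harmful term $\sigma Z$ is odd in $\xi$. Averaging Eq. (1) over $\xi$ and $-\xi$ removes it exactly and doubles the cost of a step. This is the antithetic sampling used in Ref. [10] for small noising times. Equations (3) and (4) then hold with

$$\hat b=V,\qquad\hat c=B\sigma^2+V .$$

**Theorem 7.** *Fix $K\ge2$ and $\epsilon\in(0,1/4]$. Suppose that there are at most $\Sigma^A$ modes, each with $p_+(0)\ge\Sigma^{-A}$ and $\rho(0)\le Ku_*$. Use antithetic pairs, $\eta=1/(12K)$ and $M\ge C\epsilon^{-2}\ell$, with $C$ large enough. Then w.h.p. every mode has relative error at most $2\epsilon$ from step $O(\ell)$ until step $\Sigma$.*

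*Proof.* A chi-square tail bound and a union bound give $|V-1|\le\epsilon$ for all modes and all steps up to $\Sigma$, w.h.p. Then $\hat c\,u_*\in[3/4,5/4]$, and $\hat u=\hat b/\hat c$ lies in $I=[(1-\epsilon)u_*,(1+\epsilon)u_*]$. Lemma A1 applies with $U=Ku_*$.

While $u\le u_*/2$, we have $G=\hat c(\hat u-u)\ge1/8$, so $p_+$ grows by a factor of at least $(1+\eta/8)^2$ per step. Since $p_+\le2K$, this phase lasts $O(\ell)$ steps. Afterwards $u$ stays above $u_*/2$, and each step moves it at least a fraction $3\eta/8$ of the way to a point of $I$. Its distance to $I$ thus falls below $\epsilon u_*$ in $O(1)$ further steps and stays there. ∎

For the Gaussian model, the initialization of Ref. [3] meets the hypothesis with probability arbitrarily close to one when $K$ is large (App. D). With the same $M\asymp\log L$, antithetic pairs therefore reduce the training time from $L^{1+o(1)}$ to $O(\log L)$.

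## VI. Conclusions

The logarithmic training time of the two-layer network depends on the gradient estimator as well as on the architecture. The standard denoising estimator carries a noise that diverges in the infrared. It sets a sharp limit on the learning rate and leads to a dynamical exponent of 1, which no admissible schedule can lower. The residual error does not reveal this limit, because the affected modes collapse quietly before they blow up. Cancelling the single odd term in the gradient recovers the scaling of Ref. [3].

Several cases remain open. Our lower bounds do not cover schedules with abrupt drops or rapid cycles, momentum, adaptive or clipped updates, complex Fourier weights, or deeper networks with a varying rate. For nonlinear score networks, antithetic pairs no longer cancel the overlap between data and noise exactly. It would be useful to know whether what remains of it is large enough to slow down training at criticality.

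## Appendix A: Estimates for a single mode

Write $\|f\|=(\mathbb Ef^2)^{1/2}$. We use two standard facts about a nonzero polynomial $f$ of degree at most two in standard Gaussian variables. First, $\mathbb E|f|^j\le C_j\|f\|^j$ for every $j\ge1$ [15]. Second, the Carbery–Wright inequality [16] states that

$$\mathbb P(|f|\le\epsilon\|f\|)\le C\epsilon^{1/2}. \tag{A1}$$

The constants do not depend on the number of variables.

For a mode with large $\sigma$, define

$$x=\eta\sigma,\qquad Y=G/\sigma,\qquad w=B\sigma\rho,\qquad v=B\sigma|u|\le w .$$

Expectations in this appendix are over one step, given the current weights. Equation (5) gives $|\mathbb EY|\ge v-1$. If $|u|\le1/4$, then $\operatorname{Var}Y\ge1/4$. Otherwise $v\ge2$. In both cases

$$\|Y\|\ge\max(1/2,\,v/3). \tag{A2}$$

Equation (4) also gives

$$Y=Z-B\sigma u-2uZ+(1-u)V/\sigma . \tag{A3}$$

For fixed $h>0$ and large $\sigma$, the condition $w\le h$ therefore implies $\|Y-Z\|\le2h$.

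### 1. Trapping

**Lemma A1.** *Suppose that $\rho(0)\le U$, and that at each step $\hat c>0$, $|\hat b/\hat c|\le U$ and $6\eta\hat cU\le1$. Then $|u|\le U$ and $\rho\le2U$ throughout. Moreover, $u'=(1-\beta)u+\beta\,\hat b/\hat c$ with $\eta\hat c\rho\le\beta\le1$.*

*Proof.* We use induction. If $|u|\le U$, then $|\eta G|\le2\eta\hat cU\le1/3$. By Eq. (3), $\rho^2-u^2=4p_+p_-$ is then nonincreasing, so $\rho\le|u|+\rho(0)\le2U$. Equation (3) also gives $u'=u+\eta G(2\rho+\eta Gu)$, and the bracket lies in $[\rho,3\rho]$. Since $G=\hat c(\hat b/\hat c-u)$, this is the stated convex combination. ∎

### 2. Small moments

**Lemma A2.** *For each $\gamma\in(0,1/10)$ there are $q\in(0,\gamma]$ and $h\in(0,\gamma/5]$ with the following property. Let $Y$ be any polynomial of degree at most two in $\xi$ with $\|Y-Z\|\le5h$. Then, for all $x>0$ and $\alpha=\pm q$,*

$$\left|\alpha^{-1}\log\mathbb E|1+xY|^\alpha-\lambda(x)-\hat x\,\mathbb EY\right|\le\gamma\hat x^2 .$$

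By symmetry, the same holds with $Y$ replaced by $-Y$.

*Proof.* Let $X=\log|1+xY|-\log\max(x,1)$. We have $\|1+xY\|\asymp\max(x,1)$ uniformly. Equation (A1) and Chebyshev's inequality therefore give $\mathbb P(|X|>s)\le Ce^{-s/2}$.

For $x\le1$, the event $|xY|>1/2$ has probability $O(x^{12})$. Expand the logarithm outside this event, and use Hölder's inequality with exponents $4/3$ and $4$ on it. This gives

$$\mathbb EX=x\,\mathbb EY-\tfrac12x^2\,\mathbb EY^2+O(x^3)\quad(x\le1),\qquad \mathbb E\big[X^2e^{|X|/4}\big]\le C\hat x^2\quad(x>0).$$

The second bound and Jensen's inequality give $0\le\log\mathbb Ee^{\alpha X}-\alpha\mathbb EX\le Cq^2\hat x^2$. Choose $q$ so that $Cq\le\gamma/2$.

It remains to compare $\mathbb E\log|1+xY|$ with $\lambda(x)+\hat x\,\mathbb EY$. For $x\le x_1\le1$, the first bound shows that they differ by at most $C(h+x_1)x^2$. Fix $x_1$ so that $Cx_1\le\gamma/4$. For all $x$,

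$$\log|1+xY|-\log|1+xZ|=\log\left|1+\frac{Y-Z}{Z+1/x}\right| .$$

Because $Z$ has a bounded density, this tends to zero in probability as $h\to0$, uniformly in $x$. The tail bound on $X$ makes it uniformly integrable. Since also $|\mathbb EY|\le5h$, a small enough $h$ handles $x\ge x_1$. ∎

With these $q$ and $h$, define $W=\big(B\sigma\max(p_+,p_-)\big)^{-q/2}$. Note that $W\ge1$ when $w\le h$.

**Lemma A3.** *Assume (C1). Let $\bar\sigma$ be large, $\bar\sigma\le\sigma\le(1+h)\bar\sigma$, and $x=\eta\bar\sigma$. Then*

$$\mathbb EW'\le\begin{cases}e^{-q[\lambda(x)-2\gamma\hat x]}\,W,&w\le h,\\ \Sigma,&w>h.\end{cases}$$

*Proof.* Following whichever of $p_\pm$ is currently larger gives $W'\le W|1\pm\eta G|^{-q}$. If $w\le h$, apply Lemma A2 to $G/\bar\sigma$. It is within $5h$ of $Z$, and its mean is at most $\gamma$ in absolute value.

If $w>h$, then $W\le C$. Minimizing over $\eta$ gives $\|1\pm\eta G\|^2\ge\operatorname{Var}G/\mathbb EG^2$. By Eq. (5), $\operatorname{Var}G\ge c(1+u^2)/B$ and $\mathbb EG^2\le CB^2\sigma^4(1+u^2)$, so this ratio is at least $\Sigma^{-5}$. Equation (A1) then gives $\mathbb EW'\le C\Sigma^{5q/2}\le\Sigma$. ∎

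### 3. Escape

**Lemma A4.** *Assume (C1). For each $h>0$ there is $\pi_0>0$ with the following property. Suppose that $\sigma$ is large, that $w\ge h$ and $x\ge1/4$ at some step, and that the rate at most halves at each later step. Then the mode overflows within $30\ell$ steps with probability at least $\pi_0$.*

*Proof.* Equation (3) gives

$$w\,(|xY|-1)^2\le w'\le w\,(|xY|+1)^2. \tag{A4}$$

Call a state *advanced* if $w\ge K$ and $x\ge w^{-1/16}$, where $K$ is a large constant.

*Reaching an advanced state.* Choose $a_0>4$ with $h(a_0/4-1)^2\ge K$. If $|Y|\ge a_0$, the next state is advanced. When $v$ exceeds a large multiple of $a_0$, this event has probability at least $1/2$, by Eqs. (A1) and (A2). For smaller $v$, Eq. (A3) shows that $Y$ is within $O(1/\sigma)$ in norm of a shifted standard Gaussian. The probability is then at least $\frac12\mathbb P(Z\ge a_0+1)$.

*Growth from an advanced state.* Let $y=x\|Y\|$, so that $y\ge w^{-1/16}/2$. By Eq. (A1) and Chebyshev's inequality,

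$$w^{-1/32}\le|xY|/y\le w^{1/32}$$

except with probability $Cw^{-1/64}$. Assume that this holds at each step.

If $y\ge w^{1/8}$, Eq. (A4) gives $w'\ge w^{9/8}$.

If $y<w^{1/8}$, then $\frac12w^{-3/32}\le|xY|\le w^{5/32}$, and Eq. (A2) gives $v\le3w^{3/16}$. Rescale the two weights to $a$ and $b$, with $|a|\le|b|$, $w=(a^2+b^2)/2$ and $v=|ab|$. Then $b^2\ge w$ and $|a|\le3w^{-13/16}|b|$. From $a'=a+xYb$ and $b'=b+xYa$ we obtain $|b'|\ge|b|/2$ and $|a'|\ge w^{-3/32}|b|/4$. Hence

$$v'\ge w^{29/32}/8,\qquad w/8\le w'\le4w^{21/16}.$$

By Eq. (A2), $y'\ge w^{27/32}/48\ge(w')^{1/8}$. The first case therefore applies at the next step.

In either case, $w$ is replaced by at least $w^{11/10}$ within two steps. Meanwhile $x$ falls by at most a factor of 4, so the state is again advanced. For large $K$, the failure probabilities of all rounds sum to at most $1/2$. After $11\ell+O(1)$ rounds we have $w\ge e^{2\Sigma}$, and hence $\rho\ge e^\Sigma$. ∎

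## Appendix B: Proofs for a constant learning rate

### 1. Proof of Theorem 2

The hypotheses give $\eta\le x^2/(2+\delta)$, $\eta\to0$ and $\sigma\to\infty$. We have $\lambda(x)\sim-x^2/2$ at small $x$, and $\lambda<0$ on $(0,x_c)$. Hence $\eta+\lambda(x)\le-c_\delta\hat x^2$ for some $c_\delta\in(0,1/4)$. Apply Lemma A2 with $\gamma=c_\delta/4$, and let $\Phi=p_+^{q/2}+p_-^{q/2}$.

While $w\le h$, Lemma A2 and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give

$$\mathbb E\Phi'\le e^{q\lambda(x)+q\gamma\hat x^2}\Big[(1+q\gamma\hat x^2)\,\Phi+q\hat x\,\mathbb EY\,\big(p_+^{q/2}-p_-^{q/2}\big)\Big].$$

Here $\hat x\,\mathbb EY=(\hat x/\sigma)(1-u/u_*)$ with $\hat x/\sigma\le\eta$, and $p_+^{q/2}-p_-^{q/2}$ has the sign of $u$. The last term in the bracket is therefore at most $q\eta\Phi$. Since $\hat x^2\ge\eta$,

$$\mathbb E\Phi'\le e^{q[\eta+\lambda(x)+2\gamma\hat x^2]}\,\Phi\le e^{-c\eta}\,\Phi .$$

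Thus $e^{c\eta n}\Phi_n$, stopped when $w$ first exceeds $h$, is a nonnegative supermartingale. Moreover, $\rho^{q/2}\le\Phi\le2\rho^{q/2}$ and $w(0)\le\Sigma^{-1+o(1)}$. By the maximal inequality, $w$ ever exceeds $h$ with probability at most $2(w(0)/h)^{q/2}\le\Sigma^{-c}$. Outside this event, $\Phi_n\to0$ almost surely.

Finally, $\rho(0)/u_*\le\Sigma^{o(1)}$. For $n\ge\ell/(2\eta)$, Markov's inequality bounds the remaining probability that $\rho(n)\ge u_*/2$ by $\Sigma^{o(1)}e^{-c\ell/2}$. ∎

### 2. Proof of Theorem 1(a)

Take the mode with $\sigma=\Sigma$, and choose $\gamma<1/10$ with $3\gamma\le\lambda(x_c+\delta)$. Lemma A3 gives $\mathbb EW_{n+1}\le e^{-q\gamma}\,\mathbb EW_n+\Sigma$. Since $W_0\le\Sigma^A$, it follows that $\mathbb EW_n\le C\Sigma^A$. Hence w.h.p. $W_n\le\Sigma^{A+1}$ for all $n\le\ell^2$.

From any state with $W\le\Sigma^{A+1}$, Lemma A3 bounds the probability of keeping $w\le h$ for $m$ steps by $\Sigma^{A+1}e^{-q\gamma m}$. This is at most $1/2$ for $m=C\ell$. By Lemma A4, each block of $(C+30)\ell$ steps that starts from such a state contains an overflow with conditional probability at least $\pi_0/2$. The number of blocks before step $\ell^2$ tends to infinity. ∎

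### 3. Proof of Theorem 1(b)

Let $n_1=\ell^2/\eta$. Except with probability $e^{-c\ell^2}$, we have $|Z|\le\ell$ and $V\le\ell^2$ for all modes and all steps up to $n_1$. We split the modes into three groups.

*Modes with $\sigma>\Sigma/\ell^2$.* Here $\eta\sigma^2\to\infty$. By Theorem 2 and (C2), all these modes satisfy $\rho\le1/(B\sigma)$ at all times, except with probability $\Sigma^{-c}$. Their targets $u_*$ are smaller still.

*Modes with $\ell^4<\sigma\le\Sigma/\ell^2$.* Here $B\sigma^2/2\le\hat c\le2B\sigma^2$ and $|\hat b|\le2\sigma\ell$. Lemma A1 applies with $U=4\ell/(B\sigma)$, because $6\eta\hat cU\le48x_c/\ell$. Thus $|u|\le2\ell^{-3}$, while $u_*\le\ell^{-8}$.

*Modes with $\sigma\le\ell^4$.* Here $u_*\ge\Sigma^{-o(1)}$. Stop the process at $n_1$, or earlier if $p_+>2$ or $p_->1/\Sigma$. Before stopping, $|G|\le\Sigma^{o(1)}$. The martingale differences $G-\mathbb EG$ have conditional subexponential norm $O(\ell^4)$. By Bernstein's inequality, all partial sums of $\eta(G-\mathbb EG)$ are at most $\Sigma^{-2/5}$ in absolute value, except with superpolynomially small probability.

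Let $y_n=\log(p_+/u_*)$. Its increment is $2\eta G+O(\eta^2G^2)$, and $\mathbb EG=1-e^{y_n}+p_-/u_*$. The quadratic terms and the terms in $p_-$ sum to at most $\Sigma^{-1+o(1)}$. Up to and including the stopping time, we may therefore write

$$y_n=\tilde y_n+e_n,\qquad|e_n|\le\epsilon_1:=\Sigma^{-1/3},\qquad\tilde y_{n+1}=\tilde y_n+2\eta\big(1-e^{\tilde y_n+e_n}\big),$$

with $\tilde y_0=y_0\in[-A\ell,-\ell]$.

When $\tilde y_n<-\epsilon_1$, the increment lies between $\eta\min(1,-\epsilon_1-\tilde y_n)$ and $2\eta$. When $\tilde y_n>\epsilon_1$, it is negative. Since $\eta\ll\epsilon_1$, the sequence increases until it enters $[-2\epsilon_1,2\epsilon_1]$, and then stays there. Entering takes at most $(A+1)\ell/\eta$ steps.

It follows that $p_+(0)/2\le p_+\le e^{3\epsilon_1}u_*<2$. Since $p_+p_-$ is nonincreasing, also $p_-\le2p_-(0)<1/\Sigma$. The process is therefore not stopped before $n_1$, and $|u-u_*|\le C\epsilon_1$ in the stated window. ∎

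### 4. Proof of Theorem 1(c)

Take a mode with $B\sigma^2\le A$. While $\rho\le1$, we have $\mathbb EG^2\le C$ and $u\,\mathbb EG\le\rho$. Hence

$$\mathbb E\rho'=\rho\,(1+\eta^2\,\mathbb EG^2)+2\eta u\,\mathbb EG\le(1+3\eta)\rho .$$

By the maximal inequality, $\rho$ reaches $u_*/2$ within $\ell/(2\eta)$ steps with probability at most $C\Sigma^{3/2}\rho(0)$, which tends to zero. ∎

## Appendix C: Proof of Theorem 5

Assume without loss of generality that $\delta<1$. Choose $z<1$ and $\epsilon>0$ with $(1-2\epsilon)z>1-\delta$. Take $\gamma$ and $\mu$ from Lemma 4, and then $q$ and $h$ from Lemma A2. Set

$$T'=T+\lceil\ell\rceil,\qquad\sigma_0=\Sigma^\epsilon,\qquad\Lambda(\sigma)=\sum_{n<T'}\mu(\eta_n\sigma).$$

### 1. Choice of an unstable scale

We first show that

$$\sum_{n<T'}\log(1+\eta_n\sigma_0)\ge c\ell^2. \tag{C1a}$$

If $\eta_n\le\sigma_0^{-1/2}$ for all $n<T$, each of those terms is at least $\eta_n\sigma_0^{1/2}/2$, and the sum is at least $\tau_0\sigma_0^{1/2}/2$. Otherwise, some $\eta_n$ with $n<T$ exceeds $\sigma_0^{-1/2}$. Each of the next $\lfloor\epsilon\ell/4\rfloor$ steps then has $\eta\sigma_0\ge\sigma_0^{1/4}$, which again gives the claim.

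Let $y_1=\Sigma^{1-2\epsilon}$. For $y\ge1$ we have $\mu(ay)\le\log(1+a)+\log y$. The part of the integral in Lemma 4 with $y>y_1$ is therefore at most $y_1^{-z}[\log(1+a)+\ell+1/z]$. Put $a=\eta_n\sigma_0$ and sum over $n<T'$. Since $T'\ell\,y_1^{-z}\to0$, the bound just proved gives

$$\int_1^{y_1}\Lambda(\sigma_0y)\,z\,y^{-1-z}\,dy\ge c\ell^2 .$$

The measure has mass at most one. Hence some $\bar\sigma\in[\Sigma^\epsilon,\Sigma^{1-\epsilon}]$ satisfies $\Lambda(\bar\sigma)\ge c\ell^2$.

### 2. High and low steps

Let $x_n=\eta_n\bar\sigma$. Under condition (i), call step $n$ *high* if $x_n\ge1$. Under condition (ii), call it high if $x_m\ge1$ for some $m\in[n-\ell^2,n]$. Call all other steps *low*. A high step has $x_n\ge1/2$ and $x_{n+1}\ge1/4$. A low step has $x_n<1$, and hence $\lambda(x_n)<0$.

Let $J$ be the number of maximal runs of high steps before $T'$. Since $\Lambda(\bar\sigma)>0$, we have $J\ge1$. Under (i), $J=1$. Under (ii), every run except possibly the last has at least $\ell^2$ steps. In both cases,

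$$J\le1+2\ell^{-2}\sum_{n<T'}\hat x_n .$$

### 3. Overflow

Fix a mode with $\bar\sigma\le\sigma\le(1+h)\bar\sigma$. Let $\nu$ be the first step at which both $w_n>h$ and $x_n\ge1/4$. We claim that $\mathbb P(\nu\le T')\ge1/2$.

Suppose not. Define

$$m_n=\mathbb E\big[W_n\mathbf 1_{\{\nu\ge n\}}\big],\qquad\kappa_n=e^{-q[\lambda(x_n)-2\gamma\hat x_n]}.$$

Lemma A3 gives $m_{n+1}\le\kappa_nm_n$ at high steps. At low steps it gives $m_{n+1}\le\kappa_nm_n+\Sigma$, with $\kappa_n\ge1$. Over a run $[i,j)$ of low steps, therefore,

$$m_j\le(m_i+\Sigma^2)\prod_{i\le n<j}\kappa_n .$$

If a step $i\le T'$ immediately follows a high step, then $w_i\le h$ on the event $\nu>T'$, and so $m_i\ge1/2$. In that case $m_i+\Sigma^2\le\Sigma^3m_i$. Initially, $m_0\le\Sigma^A$ and $m_0+\Sigma^2\le\Sigma^{A+3}$.

Multiply these bounds up to the end of the last high run. The remaining factors $\kappa_n$ are at least one, so we may include them. This gives

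$$\frac12\le\Sigma^{A+3J}\prod_{n<T'}\kappa_n=\exp\Big[(A+3J)\ell-q\Lambda(\bar\sigma)-q\gamma\sum_{n<T'}\hat x_n\Big].$$

By the bound on $J$ and $\Lambda(\bar\sigma)\ge c\ell^2$, the right side tends to zero. This contradiction proves the claim.

Applying Lemma A4 at step $\nu$, the mode overflows by step $T+32\ell$ with probability at least $\pi_0/2$. Different modes are independent, and by (C3) the number of modes in $[\bar\sigma,(1+h)\bar\sigma]$ tends to infinity. ∎

## Appendix D: Datasets from the Gaussian model

For $M$ independent samples, $\hat P=\chi/k^2$, where the variables $\chi$ are independent across modes and distributed as $\chi^2_B/B$. They satisfy $\mathbb P(\chi>s)\le2e^{-s/2}$ and $\mathbb P(1/4\le\chi\le4)\ge c$, uniformly in $B\ge2$. Writing $\vec k=2\pi\vec\jmath/L$, we have

$$\sigma=\frac{\sigma_L\sqrt\chi}{|\vec\jmath|},\qquad\sigma_L=\frac L{2\pi}\sqrt{\frac{e^{-2t}}{B\Delta}} .$$

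Summing the tail bound over $\vec\jmath$ shows that $\Sigma/\sigma_L$ is bounded in probability. The lowest mode shows the same for its inverse. Thus $\Sigma\asymp L/\sqrt M$ in probability.

The following statements hold with probability tending to one. Some mode with $k\ge1$ has $\chi\le2$, which gives (C1) for large $A$. All modes have $\chi\le\ell^2$, so $\sigma>\Sigma/\ell^2$ forces $|\vec\jmath|\le\ell^4$. This gives (C2).

For (C3), consider only the modes along one axis, and take $s\in[\Sigma^\epsilon,\Sigma^{1-\epsilon}]$. Their $\chi$ are identically distributed. The expected number with $\sigma\in[s,(1+h)s]$ therefore equals the expected number of integers $j<L/2$ in $[\sigma_L\sqrt\chi/((1+h)s),\,\sigma_L\sqrt\chi/s]$. This is at least $c_h\sigma_L/s$. The count is a sum of independent indicators. A Chernoff bound and a union bound over $O(\ell)$ windows of ratio $\sqrt{1+h}$ give (C3).

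Finally, let the weights be independent centered Gaussians of standard deviation $1/L$. A union bound gives $L^{-2d-3}\le p_+\le\rho\le\ell^2/L^2$ for all modes, so the initialization is small. Moreover, $\rho/u_*\le\frac12(s_1^2+s_2^2)(1+\chi/k^2)$. Summing tail bounds over modes shows that the maximum of this quantity is bounded in probability, as Theorem 7 requires.
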